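\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}

\title{Near-Optimal Nested Simulation at Every Budget on Convex Model Classes: Plug-and-Play Estimators, Value-at-Risk and Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

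\begin{document}
\maketitle

\begin{abstract}
The parameters of a nested Monte Carlo method are usually optimized within one family of estimators. We optimize over all algorithms, at a finite budget and for any outer sampling cost. Errors are measured in the worst case over a convex, weakly compact class of models on which the target is continuous. For an expectation, such as a loss probability, every adaptive algorithm can be replaced by a plug-and-play estimator: a plain average of i.i.d.\ single-scenario statistics whose sampling rule is fixed in advance. Precision and confidence are unchanged, and at 99\% confidence the budget grows by a factor of at most $4.3$. As the confidence tends to one, the factor is at most $2$ in non-degenerate problems, and $2$ cannot be improved. For Value-at-Risk and Expected Shortfall, at every budget and every confidence of at least $7/8$, the minimax error equals a two-point modulus up to a universal constant. This modulus is defined by an optimal stopping problem for one scenario. It follows that Expected Shortfall is never harder to estimate, beyond a universal constant, than its hardest fixed-threshold version. Our estimators come from a separation argument, and only simulation cost is counted.
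\end{abstract}

\section{Introduction}

Let $X$ and $U$ be independent random vectors, let $F$ be a Borel function such that $Z:=F(X,U)$ is integrable, and put $L:=\E[Z\mid X]$. In risk management $X$ collects the risk factors and $L$ is a future loss. The quantities to be estimated are expectations
\begin{equation*}
I:=\E[f(L)],
\end{equation*}
notably with $f=\mathbf 1_{(-\infty,u]}$, and the risk measures at level $\alpha\in(0,1)$
\begin{equation}\label{eq:risk}
\VaR_\alpha:=\inf\{u:\PP(L\le u)\ge\alpha\},\qquad
\ES_\alpha:=\min_{t\in\R}\Big\{t+\frac{\E[(L-t)^+]}{1-\alpha}\Big\}
\end{equation}
(see \cite{RU} for the second formula). The loss cannot be sampled directly. One draws outer scenarios $X$ and, in each of them, inner samples $F(X,U_1),F(X,U_2),\dots$ with i.i.d.\ copies $U_k$ of $U$. We use the cost model of Boumezoued, Cherchali, Lemaire, Pag\`es and Truc \cite{BCLPT}.

\begin{definition}
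Let $\tau\ge0$. A scenario in which $K\ge1$ inner samples are drawn costs $\tau+K$.
\end{definition}

Gordy--Juneja \cite{GJ} optimized the estimator with a common $K$. Multi-level Monte Carlo (MLMC, \cite{Giles}) and its weighted variant (ML2R, \cite{LP}) combine several values of $K$. The authors of \cite{BCLPT} observe that asymptotically optimal parameters can perform poorly at realistic budgets, and they optimize the parameters numerically for a given precision and a given $\tau$. Like \cite{LP}, they take a plug-and-play approach: the design is computed from structural constants and then left unchanged. Giles' algorithm instead retunes the levels as results come in. Other methods adapt $K$ to the inner samples already seen \cite{GHA,HST}, or move back and forth between scenarios \cite{BDM}.

This leaves two questions. At the budget actually available, how much is lost by fixing the design in advance? And what determines the best precision that any algorithm can reach? Structural constants describe a class of models, so we ask both questions in the worst case over a class. Bounds on moments, densities and weak errors are preserved when two populations of scenarios are mixed. This convexity, together with compactness, is all that we require of the class.

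For a fixed sampling design, the second question has a classical answer. Donoho--Liu \cite{DL} showed that two-point lower bounds give the rate for linear functionals on convex classes, under a regularity condition on the modulus. Juditsky--Nemirovski \cite{JN09} and Polyanskiy--Wu \cite{PW} obtained finite-sample versions by convex duality, and \cite{JN20} treats some nonlinear functionals by bisection, up to logarithmic factors. For general nonlinear functionals, two-point bounds are not sharp \cite{LNS}. For adaptive sampling, the closest work is that of Lee--Valiant \cite{LV}. They reduce lower bounds for populations of coins to single-coin stopping rules. When the model is a mixture of two known populations, they also show that a single-coin estimator is optimal up to a constant. Wang et al.\ \cite{Wang} study quantiles and related functionals under Gaussian noise. Nguyen \cite{Nguyen}, building on preprints of Dewasurendra discussed there, determines the cost of $\min_t\E[h(L-t)]$ for bounded samples and explicit families of convex $h$.

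Our contributions hold for every $\tau\ge0$ and are as follows. First, for an expectation on any compact convex class, a plug-and-play estimator matches the precision of any algorithm, at the same confidence $1-\delta$, with a budget larger by a factor of at most $1+2\ln(2/\delta)/\ln(1/(4\delta))$ (Theorem~\ref{thm:pp}). Second, on the same classes, we determine the minimax errors of Value-at-Risk (with unique quantiles) and of Expected Shortfall at every budget, up to a universal constant (Theorem~\ref{thm:risk}). No convergence rate is assumed, and no logarithm is lost in searching for the threshold. Expected Shortfall is the difficult case, because its level sets are not convex \cite{Gneiting}. Third, in the high-confidence limit the largest possible saving from pilot runs and retuning is exactly a factor $2$ (Theorems~\ref{thm:pp} and~\ref{thm:toy}).

The scope of these results should be kept in mind. Our estimators have optimized level statistics, and we do not claim that ML2R itself is near-optimal. We prove that they exist, but do not bound the offline work of finding them. The constant in Theorem~\ref{thm:risk} is large. Classes defined by smoothness of $x\mapsto\E[F(x,U)]$, as used by proxy methods, need not be convex in our sense.

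\section{Simulation algorithms and single-scenario rules}

In this section we define the algorithms to be compared. We then show that no algorithm can tell two models apart faster than an optimal stopping problem for one scenario allows.

\subsection{Algorithms and model classes}

We identify a scenario with the sequence $\xi=(\xi_k)_{k\ge1}$, $\xi_k=F(X,U_k)$, and call its law $P$ a \emph{model}. Since $L$ is the almost sure limit of $\hat E_K:=K^{-1}\sum_{k\le K}\xi_k$, each target is a functional $V(P)$. The proofs of our theorems also allow $X$, or the value of a proxy, to be appended to the entries $\xi_k$.

\begin{definition}
An \emph{algorithm} has a random seed and access to independent scenarios $\xi^1,\xi^2,\dots$ of law $P$. At each step, as a measurable function of the seed and of all entries read so far, it either reads the next entry of a scenario of its choice or stops and returns an answer. If it has read $N_j$ entries of $\xi^j$, its cost is $\sum_{j:N_j\ge1}(\tau+N_j)$. It has \emph{budget} $C$ if this cost never exceeds $C$. Its output $\hat V$ has \emph{precision} $(\eps,\delta)$ on a class $\cP$ if
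\begin{equation*}
\PP_P\big(|\hat V-V(P)|\ge\eps\big)\le\delta\qquad\text{for all }P\in\cP .
\end{equation*}
\end{definition}

\begin{definition}
A \emph{rule} is a bounded stopping time $T\ge1$ for one scenario, which may use an independent seed. Its cost is $c:=\tau+T$. Its \emph{record} consists of the seed and $(\xi_1,\dots,\xi_T)$, and has law $P_T$. A \emph{statistic} is a bounded measurable function of the record.

A \emph{plug-and-play estimator} is given by a rule, a statistic $W$ and a number $C_0>0$. It applies the rule independently to successive scenarios and returns
\begin{equation}\label{eq:pp}
\hat I:=\frac1J\sum_{j=1}^JW_j,\qquad J:=\min\{n:c_1+\dots+c_n\ge C_0\}.
\end{equation}
\end{definition}

If $c\le B$, this estimator has budget $C_0+B$.

\begin{remark}[Batch mode]\label{rem:batch}
One may require each $N_j$ to be chosen before scenario $j$ is opened, possibly in the light of earlier scenarios, and the $N_j$ entries to be read at once. Rules are then required to depend on the seed only. In this mode the algorithms include adaptively tuned MLMC, and \eqref{eq:pp} is a multi-level estimator with randomly drawn levels, as in \cite{RG}. All results of Sections 2--4 also hold in this mode. The one change needed is indicated in the proof of Proposition~\ref{prop:lower}.
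\end{remark}

\begin{assumption}\label{ass:class}
The class $\cP$ is non-empty, convex, and compact for weak convergence.
\end{assumption}

We consider three types of continuous functionals $V:\cP\to\R$.
\begin{itemize}
\item[(E)] $V$ is affine.
\item[(Q)] The sets $\{V\le v\}$ and $\{V\ge v\}$ are convex for every $v\in\R$.
\item[(M)] $V(P)=\min_{t\in[a,b]}G_P(t)$ with $a<b$, where $G$ is jointly continuous, affine in $P$ and convex in $t$.
\end{itemize}
Type (E) is a special case of type (Q). The following examples are verified in Appendix~\ref{apx:class}.

\begin{proposition}\label{prop:class}
Let $M>0$ and let $\mathcal L$ be a weakly closed convex set of laws on $\R$. The class of all nested models with $\E[Z^2]\le M$ and $\mathrm{Law}(L)\in\mathcal L$, if non-empty, satisfies Assumption~\ref{ass:class}. On this class and its closed convex subclasses:
\begin{enumerate}
\item $\E[f(L)]$ is of type (E) if $f$ has at most linear growth and is almost everywhere continuous under each law in $\mathcal L$;
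\item $\VaR_\alpha$ is of type (Q) if each law in $\mathcal L$ has a unique $\alpha$-quantile;
\item $\ES_\alpha$ is of type (M).
\end{enumerate}
\end{proposition}

\begin{remark}
Structural assumptions of the kind used in \cite{BCLPT,LP} can be added. A weak error bound $|\sum_rw_r\E[f(\hat E_{K_r})]-I|\le b$ is linear in $P$, and so is a bound on the second moment of a level. These constraints are closed when $f$ is bounded and continuous. They are also closed for $f=\mathbf 1_{(-\infty,u]}$ if one prescribes bounds on the densities of $L$ and of the $\hat E_K$ in a fixed neighbourhood of $u$.
\end{remark}

\subsection{A lower bound for all algorithms}

\begin{definition}
For $\lambda>0$, two models $P,Q$ and a rule $T$, the cost-weighted affinity is
\begin{equation*}
\cA_\lambda(P,Q;T):=\int e^{\lambda c}\sqrt{dP_T\,dQ_T}.
\end{equation*}
The pair $(P,Q)$ is \emph{$(\lambda,B)$-separated} if $\cA_\lambda(P,Q;T)<1$ for some rule with $c\le B$. It is \emph{$\lambda$-separated} if this holds for some $B$.
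\end{definition}

Thus $\lambda$ is a rate of discrimination per unit of cost. Whether a given pair is $(\lambda,B)$-separated is decided by the backward recursion \eqref{eq:snell} below. The next result is a multiplicative form of the single-coin reduction of \cite{LV}.

\begin{proposition}\label{prop:lower}
Let $0<\delta<1/4$. Suppose that an algorithm with budget $C$ decides between $P$ and $Q$ with both error probabilities at most $\delta$. Then $(P,Q)$ is $(\lambda_{C,\delta},C)$-separated, where
\begin{equation*}
\lambda_{C,\delta}:=\frac{1}{2C}\ln\frac1{4\delta}.
\end{equation*}
In particular, if an algorithm with budget $C$ has precision $(\eps,\delta)$ for a functional $V$, then every pair with $|V(P)-V(Q)|\ge2\eps$ is $(\lambda_{C,\delta},C)$-separated.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_{C,\delta}$. The algorithm must read something, so $K:=\lfloor C-\tau\rfloor\ge1$. We work under $P$. Let $\ell_k$ be the density of the absolutely continuous part of the law of $(\xi_1,\dots,\xi_k)$ under $Q$ with respect to its law under $P$. With $Y_k:=e^{\lambda(\tau+k)}\sqrt{\ell_k}$ we have $\cA_\lambda(P,Q;T)=\E_P[Y_T]$. Define
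\begin{equation}\label{eq:snell}
S_K:=Y_K,\qquad S_k:=\min\big(Y_k,\ \E_P[S_{k+1}\mid\xi_1,\dots,\xi_k]\big),\quad 1\le k<K .
\end{equation}
Then $\E_P[S_1]=\min_{T\le K}\E_P[Y_T]$.

Suppose that the pair is not $(\lambda,C)$-separated, so that $\E_P[S_1]\ge1$. With $S_0=Y_0=\ell_0=1$, the sequence $(S_k)_{0\le k\le K}$ is a non-negative submartingale and $S_k\le Y_k$. Attach a copy $S^j$ to each scenario, and follow the product of their current values as the algorithm runs. Each step changes one factor, which is chosen from the past. The scenarios are independent, so the new entry has its conditional law given the earlier entries of its own scenario. The product is therefore a submartingale. The number of steps is bounded, and hence
\begin{equation}\label{eq:product}
1\le\E_P\Big[\prod_jY^j_{N_j}\Big]\le e^{\lambda C}\,\E_P\big[\sqrt{\ell}\,\big],\qquad \ell:=\prod_j\ell^j_{N_j}.
\end{equation}
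In batch mode \eqref{eq:snell} is not needed: each new factor $Y^j_{N_j}$ has conditional mean at least $1$, which gives \eqref{eq:product} directly.

Let $E$ be an event determined by the run. Once the seed is fixed, the event $E\cap\{N_j=n_j\text{ for all }j\}$ depends only on the entries $(\xi^j_k)_{k\le n_j}$. Summing over $(n_j)$ gives $\E_P[\ell\mathbf 1_E]\le\PP_Q(E)$. Apply this and the Cauchy--Schwarz inequality to the two decision events. If $\delta_0,\delta_1\le\delta$ are the error probabilities, we get
\begin{equation*}
\E_P[\sqrt\ell\,]\le\sqrt{\delta_0(1-\delta_1)}+\sqrt{(1-\delta_0)\delta_1}<2\sqrt\delta=e^{-\lambda C},
\end{equation*}
which contradicts \eqref{eq:product}. For the last claim, compare $\hat V$ with $(V(P)+V(Q))/2$.
\end{proof}

\section{Optimizing over all algorithms in non-asymptotic regimes}

The aim of this section is to prove Theorem~\ref{thm:pp}. Fix a functional $I$ of type (E) whose range on $\cP$ has length at least $2\eps$; otherwise a constant is a valid estimate. Let $\cC^*(\eps,\delta)$ be the infimum of the budgets of algorithms with precision $(\eps,\delta)$ on $\cP$. Let $\cC^{\mathrm{pp}}(\eps,\delta)$ be the same infimum over plug-and-play estimators. Put
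\begin{equation*}
\Lambda(\eps):=\sup\{\lambda>0:\text{every pair in $\cP$ with }|I(P)-I(Q)|\ge2\eps\text{ is $\lambda$-separated}\},
\end{equation*}
with $\sup\emptyset=0$. We call the problem \emph{non-degenerate} if $0<\Lambda(\eps)<\infty$.

\begin{theorem}\label{thm:pp}
Let Assumption~\ref{ass:class} hold and let $I$ and $\eps$ be as above. For every $\tau\ge0$ and $0<\delta<1/4$,
\begin{equation}\label{eq:main}
\cC^*(\eps,\delta)\le\cC^{\mathrm{pp}}(\eps,\delta)\le\Big(1+\frac{2\ln(2/\delta)}{\ln(1/(4\delta))}\Big)\,\cC^*(\eps,\delta).
\end{equation}
The factor is less than $4.3$ when $\delta\le0.01$. If the problem is non-degenerate, then also
\begin{equation}\label{eq:rate}
\cC^*(\eps,\delta)\ge\frac{\ln(1/(4\delta))}{2\Lambda(\eps)},\qquad
\limsup_{\delta\to0}\frac{\cC^{\mathrm{pp}}(\eps,\delta)}{\ln(1/\delta)}\le\frac1{\Lambda(\eps)},
\end{equation}
so that $\limsup_{\delta\to0}\cC^{\mathrm{pp}}(\eps,\delta)/\cC^*(\eps,\delta)\le2$.
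\end{theorem}

\subsection{One rule for a whole class}

Proposition~\ref{prop:lower} provides a different rule for each pair of models. We now merge these rules. The exponential moments below, and the ratio of logarithms in \eqref{eq:main}, are those of the fixed-design theory of \cite{JN09}. Here the rule is one of the variables being optimized, and its cost enters the exponent. We allow $B=\infty$, in which case a rule is still bounded but no bound is prescribed.

\begin{lemma}\label{lem:merge}
Let $\cP_0,\cP_1$ be compact convex sets of models, and let $D:\cP_0\times\cP_1\to\R$ be continuous and concave with $\max D\ge0$. Suppose that every pair with $D(P,Q)\ge0$ is $(\lambda,B)$-separated. Then there are a rule with $c\le B$, a statistic $\phi$ and a number $\eta\ge0$ such that
\begin{equation}\label{eq:merge}
\E_P[e^{\lambda c+\phi}]+\E_Q[e^{\lambda c-\phi}]+\eta D(P,Q)-2<0\qquad\text{for all }(P,Q)\in\cP_0\times\cP_1 .
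\end{equation}
\end{lemma}

\begin{proof}
Denote the left side of \eqref{eq:merge} by $\Gamma(P,Q)$. We first fix a pair and find $(T,\phi,\eta)$ for which $\Gamma$ is continuous, concave, and negative at that pair.

If $D(P,Q)<0$, take $T=1$, $\phi=0$ and $\eta$ large. This rule is allowed, since the existence of a separated pair forces $B\ge\tau+1$.

If $D(P,Q)\ge0$, take $\eta=0$ and a separating rule. The affinity is an average over seeds, so we may fix the seed. Let $p_k,q_k$ be the densities of $(\xi_1,\dots,\xi_k)$ under $P$ and $Q$ with respect to the sum $\mu_k$ of the two laws. On $\{T=k\}$ let
\begin{equation*}
\phi=\phi_k:=\tfrac12\ln\frac{q_k+\zeta}{p_k+\zeta},\qquad\zeta>0 .
\end{equation*}
Then $p_ke^{\phi_k}\le\sqrt{p_k(q_k+\zeta)}$ and $q_ke^{-\phi_k}\le\sqrt{q_k(p_k+\zeta)}$. Since $\cA_\lambda(P,Q;T)<1$, we have $\Gamma(P,Q)<0$ for small $\zeta$. Now approximate each $\phi_k$ in $L^1(\mu_k)$ by a continuous function with the same bound. Likewise, approximate the indicator of the decision to stop at step $k$ by a continuous stopping probability, keeping certain stopping at the last step. Close enough approximations preserve $\Gamma(P,Q)<0$. Both expectations in \eqref{eq:merge} are now integrals of bounded continuous functions of the scenario, so $\Gamma$ is continuous and concave.

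By compactness, there are finitely many triples $(T_r,\phi_r,\eta_r)$, $1\le r\le R$, with $\min_r\Gamma_r<0$ at every pair. The set
\begin{equation*}
\{y\in\R^R:\text{for some pair, }y_r\le\Gamma_r(P,Q)\text{ for all }r\}
\end{equation*}
is closed and convex, and does not contain $0$. Separate it strictly from $0$. The set is stable under decreasing any coordinate, so the separating vector $w$ is non-negative, and we can normalize it to have sum $1$. Then $\sum_rw_r\Gamma_r<0$ at every pair. Let the seed select the level $r$ with probability $w_r$, apply $(T_r,\phi_r)$, and put $\eta=\sum_rw_r\eta_r$. This gives \eqref{eq:merge}.
\end{proof}

We use the lemma for testing and for estimation. The estimation statement involves two functionals because Expected Shortfall will need this.

\begin{proposition}\label{prop:upper}
Let $0<\delta<1$.
\begin{enumerate}
\item Let $\cP_0,\cP_1$ be compact and convex, and let every pair in $\cP_0\times\cP_1$ be $(\lambda,B)$-separated. There is a test with budget $\lambda^{-1}\ln(1/\delta)+B$ which rejects one of the two sets, and which rejects a set containing the true model with probability at most $\delta$.
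\item Let Assumption~\ref{ass:class} hold. Let $I_-$ be concave and $I_+$ convex, both continuous on $\cP$. Suppose that every pair with $I_-(Q)-I_+(P)\ge2\eps$ is $(\lambda,B)$-separated. Then either a constant, or the estimator \eqref{eq:pp} with $C_0=\lambda^{-1}\ln(2/\delta)$, satisfies
\begin{equation*}
\PP_P\big(I_-(P)-\eps<\hat I<I_+(P)+\eps\big)\ge1-\delta\qquad\text{for all }P\in\cP .
\end{equation*}
The rule has $c\le B$, and neither the rule nor the statistic depends on $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. An empty set can be rejected at no cost. Otherwise apply Lemma~\ref{lem:merge} with $D=0$. The suprema $x$ and $y$ of the two expectations satisfy $x+y\le2$, hence $xy\le1$. After replacing $\phi$ by $\phi-\ln x$, both suprema are at most $1$. Thus $\exp\sum_{j\le n}(\lambda c_j+\phi_j)$ is a supermartingale under each model in $\cP_0$, and $\exp\sum_{j\le n}(\lambda c_j-\phi_j)$ is one under each model in $\cP_1$.

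Stop at the bounded time $J$ of \eqref{eq:pp} with $C_0=\lambda^{-1}\ln(1/\delta)$. Reject $\cP_0$ if $\sum_{j\le J}\phi_j\ge0$, and reject $\cP_1$ otherwise. A wrong rejection makes the relevant supermartingale at least $1/\delta$. By optional stopping and Markov's inequality, this has probability at most $\delta$.

2. Put $D(P,Q)=I_-(Q)-I_+(P)-2\eps$. If $\max D<0$, any constant strictly between $\max I_--\eps$ and $\min I_++\eps$ works. Otherwise apply Lemma~\ref{lem:merge}. At $P=Q$ the two expectations sum to more than $2$, so $\eta>0$. Let
\begin{equation*}
x:=\sup_{P\in\cP}\big\{\E_P[e^{\lambda c+\phi}]-1-\eta(I_+(P)+\eps)\big\}.
\end{equation*}
By this definition and \eqref{eq:merge}, every $P\in\cP$ satisfies
\begin{equation}\label{eq:linear}
\E_P[e^{\lambda c+\phi}]\le1+x+\eta(I_+(P)+\eps),\qquad
\E_P[e^{\lambda c-\phi}]\le1-x-\eta(I_-(P)-\eps).
\end{equation}
Put $W=(\phi-x)/\eta$. Since $1+z\le e^z$,
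\begin{equation*}
\E_P\big[e^{\lambda c+\eta(W-I_+(P)-\eps)}\big]\le1,\qquad
\E_P\big[e^{\lambda c-\eta(W-I_-(P)+\eps)}\big]\le1 .
\end{equation*}
The supermartingale argument of part 1 bounds the probability of each of the events $\{\hat I\ge I_+(P)+\eps\}$ and $\{\hat I\le I_-(P)-\eps\}$ by $e^{-\lambda C_0}=\delta/2$.
\end{proof}

\subsection{Complexity of the plug-and-play estimator}

\begin{proof}[Proof of Theorem~\ref{thm:pp}]
The first inequality in \eqref{eq:main} is immediate. Suppose that an algorithm with budget $C$ has precision $(\eps,\delta)$. By Proposition~\ref{prop:lower}, every pair with gap at least $2\eps$ is $(\lambda_{C,\delta},C)$-separated, and such pairs exist. Proposition~\ref{prop:upper} with $I_-=I_+=I$ gives a plug-and-play estimator with the same precision and with budget
\begin{equation*}
\frac{\ln(2/\delta)}{\lambda_{C,\delta}}+C=\Big(1+\frac{2\ln(2/\delta)}{\ln(1/(4\delta))}\Big)C .
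\end{equation*}
This proves \eqref{eq:main}. We also have $\lambda_{C,\delta}\le\Lambda(\eps)$, which is the first part of \eqref{eq:rate}. For $\lambda<\Lambda(\eps)$, Proposition~\ref{prop:upper} with $B=\infty$ gives a bounded rule that does not depend on $\delta$. Hence $\cC^{\mathrm{pp}}(\eps,\delta)\le\lambda^{-1}\ln(2/\delta)+O(1)$, which gives the second part.
\end{proof}

The optimization in \cite{BCLPT} uses the root mean squared error (RMSE). For this criterion we obtain the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:pp}, suppose that some algorithm has RMSE at most $\eps$ and expected cost at most $C$ under every model in $\cP$. Then a constant, or the mean of a deterministic number of i.i.d.\ statistics of one rule, has RMSE at most $7\eps$ and expected cost at most $63C$ under every model in $\cP$.
\end{corollary}

\begin{proof}
Abort the algorithm before its cost exceeds $16C$. By Markov's inequality it then has precision $(\eps',1/8)$ with $\eps'=4\eps$. Unless a constant suffices, \eqref{eq:linear} therefore holds with $I_\pm=I$, precision $\eps'$, $\lambda=\ln2/(32C)$ and $c\le16C$. Each inequality in \eqref{eq:linear} bounds the bias on one side, so $|\E_P[W]-I(P)|\le\eps'$. Adding them and using $e^{\lambda c}(e^\phi+e^{-\phi})\ge2+\phi^2+2\lambda c$ gives
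\begin{equation*}
\eta^2\,\mathrm{Var}_P[W]+2\lambda\,\E_P[c]\le2\eta\eps' .
\end{equation*}
With $\lceil1/(\eta\eps')\rceil$ replicates, the mean squared error is at most $3\eps'^2<49\eps^2$. The expected cost is at most $1/\lambda+16C<63C$.
\end{proof}

\section{From expectations to Value-at-Risk and Expected Shortfall}

We turn to nonlinear targets. For a functional $V$ on $\cP$, define the minimax error and the modulus by
\begin{align*}
e_V(C,\delta)&:=\inf\{\eps>0:\text{some algorithm with budget $C$ has precision $(\eps,\delta)$ on $\cP$}\},\\
\omega_V(\lambda)&:=\sup\{|V(P)-V(Q)|:P,Q\in\cP\text{ are not $\lambda$-separated}\}.
\end{align*}
The function $\omega_V$ is non-decreasing. It involves only two models and one scenario at a time.

\begin{theorem}\label{thm:risk}
There is a universal constant $A$ with the following property. Let Assumption~\ref{ass:class} hold and let $V$ be of type (E), (Q) or (M). Then, for all $\tau\ge0$, $C>0$ and $0<\delta\le1/8$,
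\begin{equation*}
\tfrac12\,\omega_V(\lambda_{C,\delta})\le e_V(C,\delta)\le A\,\omega_V(\lambda_{C,\delta}).
\end{equation*}
\end{theorem}

Our proof gives $A=1.4\cdot10^6$, and we have not tried to reduce this value. The lower bound is Proposition~\ref{prop:lower}, and holds for every functional. The theorem shows that the unknown thresholds in \eqref{eq:risk} cost only a constant.

\begin{corollary}\label{cor:free}
Let Assumption~\ref{ass:class} hold, and let $C>0$ and $0<\delta\le1/8$.
\begin{enumerate}
\item If $V$ is of type (M), for instance $V=\ES_\alpha$, then
\begin{equation*}
e_V(C,\delta)\le2A\sup_{t\in[a,b]}e_{G_\cdot(t)}(C,\delta).
\end{equation*}
\item Suppose that $\VaR_\alpha$ is of type (Q) with values in $[a,b]$, and that in every model $L$ has a density of at least $\rho>0$ on a neighbourhood of $[a,b]$. With $I_u(P):=\PP_P(L\le u)$,
\begin{equation*}
e_{\VaR_\alpha}(C,\delta)\le\frac{2A}{\rho}\sup_{u\in[a,b]}e_{I_u}(C,\delta).
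\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $|V(P)-V(Q)|\le\sup_t|G_P(t)-G_Q(t)|$. In the second case, taking $u=\VaR_\alpha(P)$ gives $\rho\,|\VaR_\alpha(P)-\VaR_\alpha(Q)|\le|I_u(P)-I_u(Q)|$. These inequalities pass to the moduli. Apply the upper bound of Theorem~\ref{thm:risk} on the left and its lower bound on the right.
\end{proof}

The upper bound in Theorem~\ref{thm:risk} will follow from the next proposition.

\begin{proposition}\label{prop:search}
Let Assumption~\ref{ass:class} hold, let $V$ be of type (Q) or (M), and suppose that
\begin{equation}\label{eq:hyp}
\text{every pair in $\cP$ with }|V(P)-V(Q)|\ge2\eps\text{ is $\lambda$-separated.}
\end{equation}
Then, for $0<\delta\le1/8$, some algorithm with budget $1400\,\lambda^{-1}\ln(1/\delta)$ has precision $(9\eps,\delta)$.
\end{proposition}

We assume the hypotheses of this proposition in the next three subsections.

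\subsection{Distant models are cheap to test}\label{sec:contrast}

A search may need arbitrarily many tests, so their costs must be summable. We say that a pair has \emph{contrast} $m>0$ if it is $(m\lambda/18,\,8/(m\lambda))$-separated. By Proposition~\ref{prop:upper}, two compact convex sets whose pairs all have contrast $m$ can be tested with error $\delta'$ and budget
\begin{equation}\label{eq:testcost}
\frac{18\ln(1/\delta')+8}{m\lambda}.
\end{equation}
The following lemma, proved in Appendix~\ref{apx:dilution}, shows that a pair which remains separated after dilution has a high contrast.

\begin{lemma}\label{lem:dilution}
Let $0<\theta<1$ and $m>0$. Let $S$ be a measure of mass $1-\theta$ such that $S\ge m\theta H$ for some convex combination $H$ of $P$ and $Q$. If $(S+\theta P,\,S+\theta Q)$ is $\lambda$-separated, then $(P,Q)$ has contrast $m$.
\end{lemma}

\begin{lemma}\label{lem:close}
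Let $m\ge2$, and suppose that $P,Q\in\cP$ do not have contrast $m$. Then
\begin{equation}\label{eq:close1}
|V(P)-V(Q)|<4m\eps .
\end{equation}
Moreover, for every $H\in\cP$ and $s\in(0,1]$,
\begin{equation}\label{eq:close2}
\Big|V\Big(\frac{Q+(1-s)H+sP}{2}\Big)-V\Big(\frac{Q+(1-s)H+sQ}{2}\Big)\Big|<2\eps(1+ms).
\end{equation}
\end{lemma}

\begin{proof}
Cut the segment from $P$ to $Q$ into $n=\lceil m\rceil+1\le2m$ equal pieces. The ends of each piece have the form in Lemma~\ref{lem:dilution}, with $\theta=1/n$. They are therefore not $\lambda$-separated, and by \eqref{eq:hyp} their values differ by less than $2\eps$. This gives \eqref{eq:close1}.

For \eqref{eq:close2}, cut the segment between the two mixtures into $n=\lceil ms\rceil$ equal pieces. Now $\theta=s/(2n)$, and the common part of the ends of each piece dominates $Q/2\ge m\theta Q$. The same argument applies.
\end{proof}

Both searches below run through steps $k=n,n-1,\dots,0$, with $n$ large enough, and use fresh scenarios for each test. At step $k$ the contrast and the error probability are
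\begin{equation*}
m_k:=2\,(4/3)^k,\qquad\delta_k:=2^{-k-3}\delta .
\end{equation*}
There are at most two tests per step. Hence, with probability at least $1-\delta/2$, no test rejects a set containing the true model. We argue on this event. By \eqref{eq:testcost}, whatever $n$ is, the tests have total budget at most
\begin{equation}\label{eq:searchcost}
\frac1\lambda\sum_{k\ge0}\Big(\frac34\Big)^k\Big(18\ln\frac{2^{k+3}}{\delta}+8\Big)\le\frac{72\ln(1/\delta)+332}{\lambda}.
\end{equation}

\subsection{Value-at-Risk}

For type (Q) we use a search with overlapping brackets, as in \cite{DL}.

\begin{proof}[Proof of Proposition~\ref{prop:search} for type (Q)]
Before step $k$ we hold an interval $[l,l+12m_k\eps]$ containing the true value. This is possible at $k=n$ because $V$ is bounded. Test
\begin{equation*}
\{V\le l+4m_k\eps\}\qquad\text{against}\qquad\{V\ge l+8m_k\eps\}.
\end{equation*}
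Both sets are compact and convex, and their pairs have contrast $m_k$ by \eqref{eq:close1}. Either outcome leaves an interval of length $8m_k\eps\le12m_{k-1}\eps$, so the search can continue. After step $0$ the length is $16\eps$, and we return the midpoint. The budget is bounded by \eqref{eq:searchcost}.
\end{proof}

\subsection{Expected Shortfall}

Let $V$ be of type (M). Define the excess and the interval of near-minimizers by
\begin{equation*}
\Delta_P(t):=G_P(t)-V(P),\qquad\cJ_P:=\{t\in[a,b]:\Delta_P(t)\le8\eps\}.
\end{equation*}
By uniform continuity of $G$, the length $|\cJ_P|$ is bounded away from zero on $\cP$.

To discard all thresholds to the right of $x$, we must rule out that $\cJ_P$ lies there. The set of such models is not convex, so Proposition~\ref{prop:upper} does not apply to it. We enlarge it in a way that depends on the whole class. For $x\in(a,b)$, let $y(x)$ be the smallest $y\in[x,b]$ such that
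\begin{equation*}
\max_{H\in\cP}\big(G_H(x)-G_H(y)\big)\ge8\eps ,
\end{equation*}
and put
\begin{equation*}
\cR(x):=\{Q\in\cP:G_Q(t)\ge G_Q(y(x))\text{ for all }t\le y(x)\}.
\end{equation*}
If there is no such $y$, put $\cR(x)=\emptyset$. The set $\cR(x)$ is compact and convex. It consists of the models having a minimizer in $[y(x),b]$.

The enlarged set may contain models with a flat objective, for which the choice of threshold hardly matters. The next lemma shows that even these can be told apart from models with a steep objective. The idea is to mix both with a third model, one that attains the maximum defining $y(x)$.

\begin{lemma}\label{lem:third}
Let $x\in(a,b)$.
\begin{enumerate}
\item If $Q\in\cP\setminus\cR(x)$, then $\cJ_Q$ meets $[a,x]$.
\item Let $m\ge2$ and $Q\in\cR(x)$. If $P\in\cP$ satisfies $G_P(x)-G_P(x')\ge20m\eps$ for some $x'<x$, then $(P,Q)$ has contrast $m$.
\end{enumerate}
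\end{lemma}

\begin{proof}
1. Let $t$ minimize $G_Q$. If $t\le x$, we are done. Otherwise $x<t<y(x)$, or $y(x)$ does not exist. In both cases $G_Q(x)-G_Q(t)<8\eps$, so $x\in\cJ_Q$.

2. Suppose not. By \eqref{eq:close1},
\begin{equation*}
G_P(x)\ge V(P)+20m\eps\ge V(Q)+16m\eps .
\end{equation*}
Take any $H\in\cP$ and $y>x$ with $G_H(x)>G_H(y)$. At $x$, the subgradients of $G_H$ are negative and those of $G_P$ are positive. So there is $s\in(0,1)$ such that $x$ minimizes $(1-s)G_H+sG_P$. Let $M$ and $M'$ be the first and second mixtures in \eqref{eq:close2}. Then
\begin{equation*}
2V(M)\ge V(Q)+(1-s)G_H(x)+sG_P(x),\qquad
2V(M')\le(1+s)G_Q(y)+(1-s)G_H(y).
\end{equation*}
Subtracting and using \eqref{eq:close2},
\begin{equation*}
(1-s)\big(G_H(x)-G_H(y)\big)+16sm\eps-(1+s)\Delta_Q(y)<4\eps(1+ms).
\end{equation*}
Since $m\ge1$, it follows that
\begin{equation}\label{eq:key}
(1-s)\big(G_H(x)-G_H(y)\big)+12s\eps<4\eps+(1+s)\Delta_Q(y).
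\end{equation}

We apply \eqref{eq:key} twice. Let $t\ge y(x)$ minimize $G_Q$. If $\Delta_Q(x)\ge4\eps$, then the choice $H=Q$, $y=t$ makes the left side at least $4\eps$ and the right side equal to $4\eps$. Hence $\Delta_Q(x)<4\eps$. As $x<y(x)\le t$, convexity gives $\Delta_Q(y(x))<4\eps$.

Now take $y=y(x)$ and a model $H$ with $G_H(x)-G_H(y)\ge8\eps$. The left side of \eqref{eq:key} is at least $(8+4s)\eps$, and the right side is less than $(8+4s)\eps$. This is a contradiction.
\end{proof}

We combine the lemma with a three-point search of the kind used in stochastic convex optimization \cite{AFHKR}. The quantity that shrinks is the ratio of the bracket length to the unknown length $|\cJ_P|$.

\begin{proof}[Proof of Proposition~\ref{prop:search} for type (M)]
Let $P$ be the true model. We maintain a bracket $[l,r]$ such that, after step $k$,
\begin{equation}\label{eq:invariant}
[l,r]\cap\cJ_P\ne\emptyset,\qquad r-l\le17\,m_k\,|\cJ_P| .
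\end{equation}
We start with $[a,b]$, and take $n$ so large that \eqref{eq:invariant} holds with $k=n+1$ for every model.

\emph{Step $k$.} Let $x_0=(l+r)/2$ and $x_\pm=x_0\pm(r-l)/4$. Test
\begin{equation*}
\{Q\in\cP:G_Q(x_+)-G_Q(x_0)\ge20m_k\eps\}\qquad\text{against}\qquad\cR(x_+).
\end{equation*}
Both sets are compact and convex, and their pairs have contrast $m_k$ by Lemma~\ref{lem:third}. If $\cR(x_+)$ is rejected, replace $r$ by $x_+$. The interval $\cJ_P$ meets both $[a,x_+]$ and the old bracket, so it meets the new one. The length is multiplied by $3/4=m_k/m_{k+1}$, and \eqref{eq:invariant} holds.

If $\cR(x_+)$ is not rejected, perform the mirror-image test at $x_-$. If the mirror image of $\cR$ is rejected, replace $l$ by $x_-$. Again \eqref{eq:invariant} holds.

In the remaining case we keep the bracket. We know that $G_P(x_\pm)-G_P(x_0)<20m_k\eps$. By convexity, $G_P\ge G_P(x_0)-40m_k\eps$ on $[l,r]$. The bracket meets $\cJ_P$, so $\Delta_P(x_0)\le(40m_k+8)\eps$. Therefore $\Delta_P\le68m_k\eps$ on $[x_-,x_+]$. Contract this interval towards a minimizer by the factor $8/(68m_k)$. By convexity its image lies in $\cJ_P$, and it has length $(r-l)/(17m_k)$. So \eqref{eq:invariant} holds in this case too.

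\emph{Estimation of the value.} After step $0$ we have $r-l\le34|\cJ_P|$. Let $t_0=l,\dots,t_{34}=r$ be equally spaced. One of these points belongs to $\cJ_P$.

For each $i$, apply part 2 of Proposition~\ref{prop:upper} with the concave functional $I_-=V$, the affine functional $I_+=G_\cdot(t_i)$, precision $4\eps$ and error probability $\delta/70$. Since $I_+\ge V$, the relevant pairs have values of $V$ at least $8\eps$ apart. They have contrast $2$ by \eqref{eq:close1}. Using fresh scenarios, we obtain estimates $\hat V_i$ such that, with probability at least $1-\delta/2$,
\begin{equation*}
V(P)-4\eps<\hat V_i<G_P(t_i)+4\eps\qquad\text{for all }i .
\end{equation*}
Then $V(P)-4\eps<\min_i\hat V_i<V(P)+12\eps$, and we return $\min_i\hat V_i-4\eps$.

These estimates have total budget $35\,(9\ln(140/\delta)+4)/\lambda$. Adding \eqref{eq:searchcost} and using $\ln(1/\delta)\ge\ln8$, the budget is at most $1400\,\lambda^{-1}\ln(1/\delta)$.
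\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Only the upper bound remains. Condition \eqref{eq:hyp} holds whenever $2\eps>\omega_V(\lambda)$. For $k\ge1$, take $m=18k$ in \eqref{eq:close1} and let $2\eps$ decrease to $\omega_V(\lambda)$. This gives
\begin{equation*}
\omega_V(k\lambda)\le36k\,\omega_V(\lambda)\qquad\text{for all }\lambda>0,\ k\ge1 .
\end{equation*}
Put $\lambda'=1400\ln(1/\delta)/C$. Proposition~\ref{prop:search} gives $e_V(C,\delta)\le\frac92\,\omega_V(\lambda')$. For $\delta\le1/8$ we have $\ln(1/\delta)\le3\ln(1/(4\delta))$, so $\lambda'\le8400\,\lambda_{C,\delta}$. Hence
\begin{equation*}
e_V(C,\delta)\le\tfrac92\cdot36\cdot8400\;\omega_V(\lambda_{C,\delta}).\qedhere
\end{equation*}
\end{proof}

\section{The value of a pilot run in a rare-claim toy model}

In this section we show that the limiting factor $2$ in Theorem~\ref{thm:pp} is sharp, already for a loss probability. The batch restriction of Remark~\ref{rem:batch} is not imposed here. We call an algorithm \emph{untuned} if it processes the scenarios one after another, by rules fixed in advance. It may stop at any time and return any function of the data. Plug-and-play estimators are untuned, and so are multi-level estimators with prescribed parameters.

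\subsection{Description of the model}

Let $0<\kappa<1/2$. A scenario is of one of three kinds, each with probability $1/3$.
\begin{itemize}
\item In a \emph{marker} scenario, the inner samples all equal $-2$ or all equal $2$.
\item In a scenario of \emph{kind $-$}, the inner samples equal $-1$. If the scenario is \emph{active}, each of them is independently replaced, with probability $\kappa$, by a \emph{claim} of value $1/\kappa$. Then $L=\kappa>0$.
\item A scenario of \emph{kind $+$} is defined in the same way with all signs reversed.
\end{itemize}
One inner sample reveals the kind. For $w\in[0,1]$ we define two models, in both of which a marker equals $-2$ with probability $w$. Under $P_w$, a scenario of kind $+$ is active with probability $1-w$, and a scenario of kind $-$ is never active. Under $Q_w$, a scenario of kind $-$ is active with probability $w$, and a scenario of kind $+$ is never active.

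Let $\cP_\kappa$ be the convex hull of $P_0,P_1,Q_0,Q_1$, which contains every $P_w$ and $Q_w$. It satisfies Assumption~\ref{ass:class}. The functional $I=\PP(L\le0)$ is of type (E) on it, with $I(P_w)=2/3$ and $I(Q_w)=1/3$. We take $\eps=1/6$.

\subsection{Tuned and untuned algorithms}

\begin{theorem}\label{thm:toy}
Fix $\tau\ge0$. An untuned algorithm with budget $C$ and precision $(1/6,\delta)$ on $\cP_\kappa$ satisfies
\begin{equation}\label{eq:untuned}
2\delta\ge\frac{(1-\kappa)^{C/4}}{C+1}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:tuned}
\limsup_{\kappa\to0}\ \limsup_{\delta\to0}\ \frac{\kappa\,\cC^*(1/6,\delta)}{\ln(1/\delta)}\le2 .
\end{equation}
Consequently the problem is non-degenerate for small $\kappa$, and
\begin{equation*}
\lim_{\kappa\to0}\ \liminf_{\delta\to0}\ \frac{\cC^{\mathrm{pp}}(1/6,\delta)}{\cC^*(1/6,\delta)}=2 .
\end{equation*}
\end{theorem}

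\begin{proof}
\emph{Untuned algorithms.} If $C<1$, nothing is read and $\delta\ge1/2$. So let $C\ge1$. Let $N_w$ be the model with the same markers as $P_w$ and no active scenario. Under $N_w$, let the rules run forever, and consider the first $\lfloor C\rfloor$ inner samples drawn outside marker scenarios. Let $S_+$ and $S_-$ count those drawn in each of the two kinds. They bound the corresponding counts in the actual run, and their law does not depend on $w$.

Some value $s$ of $S_+$ has probability at least $1/(C+1)$. Choose $w=s/\lfloor C\rfloor$. On $\{S_+=s\}$,
\begin{equation*}
(1-w)S_+=wS_-=w(1-w)\lfloor C\rfloor\le C/4 .
\end{equation*}
A scenario of kind $+$ with $k$ samples and no claim contributes the factor
\begin{equation*}
w+(1-w)(1-\kappa)^k\ge(1-\kappa)^{(1-w)k}
\end{equation*}
to the likelihood ratio of $P_w$ to $N_w$. Other scenarios contribute $1$. Symmetrically, a scenario of kind $-$ contributes at least $(1-\kappa)^{wk}$ to the ratio of $Q_w$ to $N_w$. On $\{S_+=s\}$, both ratios are thus at least $(1-\kappa)^{C/4}$. Every output is an error under $P_w$ or under $Q_w$, and \eqref{eq:untuned} follows.

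\emph{A tuned algorithm.} We first decide between the families $(P_w)$ and $(Q_w)$. As a pilot, draw one inner sample in each of $n=\lfloor\sqrt\kappa\,C/(\tau+1)\rfloor$ scenarios. Let $\hat w$ be three times the frequency of the value $-2$. Call the pilot successful if $|\hat w-w|\le\kappa^{1/8}$ and each of the kinds $\pm$ occurs at least $n'=\lfloor n/4\rfloor$ times. By Hoeffding's inequality it fails with probability at most
\begin{equation*}
2e^{-2n\kappa^{1/4}/9}+2e^{-n/72}\le e^{-\kappa C},
\end{equation*}
for $\kappa$ small and then $C$ large. If one of the two kinds occurs too rarely, decide arbitrarily.

Suppose that $\hat w\ge1/2$. Draw $K=\lfloor(1-\sqrt\kappa)C/n'\rfloor$ further samples in each of $n'$ scenarios of kind $-$, and decide for $(Q_w)$ exactly when a claim appears. This is never wrong under $P_w$. Under $Q_w$, after a successful pilot we have $w\ge1/2-\kappa^{1/8}$. Given the kinds and the markers, the error probability is at most
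\begin{equation*}
\big(1-w+w(1-\kappa)^K\big)^{n'}\le\exp\big(-w\,n'K\kappa\,(1-K\kappa)\big).
\end{equation*}
If $\hat w<1/2$, proceed symmetrically with kind $+$. As $C\to\infty$ and then $\kappa\to0$, we have $n'K/C\to1$ and $K\kappa\to0$. The total error probability is therefore at most $\exp(-(1/2-o(1))\kappa C)$ in this iterated limit.

Return $1/2+e^{-C}$ after deciding for $(P_w)$, and $1/2-e^{-C}$ otherwise. Every model in $\cP_\kappa$ has the form $(1-v)P_w+vQ_{w'}$, with $I=(2-v)/3$. The first output is an error only if $v\ge1-3e^{-C}$, and the second only if $v\le3e^{-C}$. In these cases the law of the run is within total variation distance $3Ce^{-C}$ of its law under $Q_{w'}$ or $P_w$, respectively. This term is negligible, and \eqref{eq:tuned} follows.

\emph{Conclusion.} For small $\kappa$, \eqref{eq:tuned} and Proposition~\ref{prop:lower} give $\Lambda(1/6)>0$. By \eqref{eq:untuned},
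\begin{equation*}
\liminf_{\delta\to0}\frac{\cC^{\mathrm{pp}}(1/6,\delta)}{\ln(1/\delta)}\ge\frac4{|\ln(1-\kappa)|},
\end{equation*}
so Proposition~\ref{prop:upper} gives $\Lambda(1/6)<\infty$. The last display and \eqref{eq:tuned} show that the limiting ratio is at least $2$. By Theorem~\ref{thm:pp} it is at most $2$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:class}}\label{apx:class}

By de Finetti's theorem, the laws of sequences $(F(X,U_k))_{k\ge1}$ are exactly the exchangeable laws on $\R^{\mathbb N}$. One can even take $X$ and $U$ uniform. These laws form a closed convex set. The constraint $\E[Z^2]\le M$ is convex and closed, and it implies tightness.

The map $P\mapsto\mathrm{Law}(L)$ is affine. Since $\E[(\hat E_K-L)^2]\le M/K$, it is a uniform limit, in the Prokhorov metric, of the continuous maps $P\mapsto\mathrm{Law}(\hat E_K)$. It is therefore continuous, and the constraint $\mathrm{Law}(L)\in\mathcal L$ is closed and convex. This proves Assumption~\ref{ass:class}.

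The bound $\E[L^2]\le M$ gives uniform integrability, and claim 1 follows from the continuous mapping theorem. A quantile is weakly continuous at any law for which it is unique, and the quantile of a mixture of two laws lies between their quantiles. This gives claim 2. Finally, Chebyshev's inequality places all $\alpha$-quantiles in a common interval $[a,b]$, and they minimize the function in \eqref{eq:risk}. That function is affine and continuous in $P$, and convex and uniformly Lipschitz in $t$. This gives claim 3. \qed

\subsection{Proof of Lemma~\ref{lem:dilution}}\label{apx:dilution}

Let $T$ be a rule that separates the diluted pair. Put $\mu=m\lambda$ and $h=1-\int\sqrt{dP_T\,dQ_T}$. For non-negative numbers, $\sqrt{(s+\theta p)(s+\theta q)}\ge s+\theta\sqrt{pq}$. Applying this to the densities of the records gives
\begin{equation*}
1>\int e^{\lambda c}\,dS_T+\theta(1-h)\ge1-\theta+\lambda m\theta\,\E_H[c]+\theta(1-h).
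\end{equation*}
Thus $h>\mu\E_H[c]$. Since $H$ is a mixture of $P$ and $Q$, and the conclusion is symmetric, we may assume that
\begin{equation*}
\E_P[c]<h/\mu .
\end{equation*}
In particular $h>0$ and $\tau+1<1/\mu$.

Let $B=8/\mu$ and $T'=\min(T,\lfloor B-\tau\rfloor)$. This is a rule with cost $c'\le B$. Let $p,q$ be densities of $P_{T'},Q_{T'}$, and put $h'=1-\int\sqrt{pq}$. The record of $T'$ is a function of the record of $T$, so $h'\le h$. For any function $g\ge0$ of the shorter record, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\int g\sqrt{pq}\le\E_P[g]+\int g\sqrt p\,\big|\sqrt q-\sqrt p\big|\le\E_P[g]+\sqrt{2h\,\E_P[g^2]} .
\end{equation}

The event $E=\{c>B\}$ is determined by the shorter record, and $\PP_P(E)\le h/8$. Outside $E$ the two records agree. So \eqref{eq:cs} with $g=\mathbf 1_E$ gives
\begin{equation*}
h-h'\le\int_E\sqrt{pq}\le\frac h8+\frac h2,\qquad\text{that is,}\qquad h'\ge\frac{3h}8 .
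\end{equation*}
Next, $\E_P[c']\le h/\mu$ and $\E_P[c'^2]\le8h/\mu^2$. So \eqref{eq:cs} with $g=c'$ gives $\int c'\sqrt{pq}\le5h/\mu$. Finally, $\mu c'/18\le4/9$, and $e^z\le1+1.3z$ on $[0,4/9]$. Hence
\begin{equation*}
\cA_{\mu/18}(P,Q;T')\le1-h'+1.3\cdot\frac{\mu}{18}\cdot\frac{5h}{\mu}\le1-\frac{3h}8+\frac{13h}{36}<1 .
\end{equation*}
The pair is therefore $(\mu/18,8/\mu)$-separated, which is the claim. \qed

\end{document}
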